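# AN ADJOINT CONDITION FOR THE SOLVABILITY OF EQUILIBRIUM PROBLEMS IN REFLEXIVE BANACH SPACES, AND THE COMPLEXITY OF D-GAP DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract** — We study equilibrium problems in a reflexive Banach space that involve a nonsmooth convex function and a smooth bifunction, convex in its second argument and satisfying a mixed Lipschitz condition. We prove that an a priori estimate for a nonlinear *adjoint* operator implies solvability for every right-hand side, a global error bound, and strong convergence of descent on the D-gap function. No monotonicity, coercivity or compactness is assumed. For affine problems in a Hilbert space, the adjoint estimate is also necessary for a uniform gradient inequality for the D-gap function. On this affine class, descent reduces the residual by a factor $\varepsilon$ in $O(\mathcal K^2\ln(1/\varepsilon))$ steps, where $\mathcal K\ge1$ bounds the condition number. We prove a matching lower bound for all deterministic proximal methods in infinite dimension.

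**2020 Mathematics Subject Classification:** 47J20; 49J40; 90C33; 90C60.

**Keywords:** equilibrium problems, D-gap functions, adjoint estimates, Banach spaces, oracle complexity.

## 1. Introduction

Let $E$ be a real reflexive Banach space, $\varphi:E\to\mathbb R\cup\{+\infty\}$ a proper lower semicontinuous convex function, and $h:E\times E\to\mathbb R$ a bifunction vanishing on the diagonal. Given $q\in E^*$, the *equilibrium problem* (EP) asks for $u\in\operatorname{dom}\varphi$ such that

$$h(u,v)+\varphi(v)-\varphi(u)\ge\langle q,v-u\rangle\quad\forall v\in E.\tag{1}$$

A closed convex feasible set is included by adding its indicator to $\varphi$. We call the problem *affine* if $h(u,v)=\langle Mu,v-u\rangle$ for a bounded linear $M:E\to E^*$. It then reads $q\in Mu+\partial\varphi(u)$.

Peng [17] and Yamashita, Taji and Fukushima [21] used the D-gap function to turn a strongly monotone variational inequality into a smooth unconstrained problem whose stationary points are solutions. Konnov [8] found that the function stays smooth in the presence of a nonsmooth convex term. Konnov and Pinyagina [9] carried the approach over to EPs. They work in a reflexive space, but their convergence theorem requires an operator that is both strongly monotone and Lipschitz. Such an operator exists only if $E$ is isomorphic to a Hilbert space [2].

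In finite dimensions, monotonicity has been relaxed for box constraints [7] and in several other ways; see [1, 10, 23] and [5, Chapter 10]. The work closest to ours is that of Su, Zhang and Zhao [19]. For unconstrained stationarity problems under uniform nondegeneracy, they build a proximal merit function with a global gradient inequality and obtain a dimension-free first-order method. Their operator is a gradient, so it is not distinguished from its adjoint.

This leaves two questions: which property of a problem makes the D-gap approach work, and can another method do better on problems with that property?

Our first goal is to identify the property. For an affine problem it is the estimate

$$\|v-v'\|\le\kappa\,\|(M^*v+g)-(M^*v'+g')\|\quad\text{for } g\in\partial\varphi(v),\ g'\in\partial\varphi(v').\tag{2}$$

We prove that **(2) implies that $M+\partial\varphi$ is onto**, and we prove the analogous statement for nonlinear $h$ under the smoothness and convexity assumptions of Section 2. For $\varphi=0$ this is the existence part of the Banach–Nečas theorem [13]. For coercive $M$ it is the existence part of the Lions–Stampacchia theorem [12]. The proof rests on one identity: the gradient of the D-gap function is a difference of two values of the adjoint operator.

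Our second goal is to determine the complexity of the affine class (2) in Hilbert space. If $\|M\|\le L$ and $\kappa L\ge1$, then D-gap descent takes $O((\kappa L)^2\ln(1/\varepsilon))$ steps. One might expect the square to be removable. Conjugate gradients remove it when $\varphi=0$, and the extragradient method removes it when $M$ is strongly monotone with modulus $1/\kappa$ [20]. We show that **no deterministic proximal method improves this order on the whole class**. The lower bound for general functions with a gradient inequality [22] does not give this, since a method here has access to $M$ and $\varphi$ themselves.

Condition (2) does not imply uniqueness, and our hard problems have many solutions. We do not prove the lower bound for the subclass of uniquely solvable problems, or for randomized methods.

## 2. Gap and D-gap functions

We assume the following throughout.

**(A1)** *The bifunction $h$ is continuously differentiable, $h(u,u)=0$, and $h(u,\cdot)$ is convex for each $u$.*

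**(A2)** *For each $u$, the map $\nabla_uh(u,\cdot)$ is Lipschitz with a constant $L>0$ independent of $u$.*

For an affine problem, (A2) means $\|M\|\le L$. Set

$$T(u)=\nabla_vh(u,u)+\partial\varphi(u),\qquad r_q(u)=\operatorname{dist}(q,T(u)),$$

where the residual $r_q(u)$ is $+\infty$ if $T(u)$ is empty. By convexity, the solution set of (1) is $S(q)=T^{-1}(q)$.

To define smooth gap functions we need a suitable norm.

**(N)** *The norms of $E$ and $E^*$ are locally uniformly convex.*

Every norm on a reflexive space can be approximated by such norms, with equivalence constants arbitrarily close to one [4, Chapters II and VII]. Under (N), the function $\frac12\|\cdot\|^2$ has a continuous derivative $J$, with $\|Ju\|=\|u\|$ and $\langle Ju,u\rangle=\|u\|^2$. We assume (N) whenever gap functions are used.

For $\gamma>0$ put

$$e_\gamma(u)=\min_{v\in E}\Big\{h(u,v)+\varphi(v)-\langle q,v\rangle+\frac\gamma2\|v-u\|^2\Big\}.\tag{3}$$

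The minimizer $v_\gamma=v_\gamma(u)$ exists and is unique. It is characterized by

$$w_\gamma:=\gamma J(u-v_\gamma)=\nabla_vh(u,v_\gamma)+g_\gamma-q,\qquad g_\gamma\in\partial\varphi(v_\gamma).\tag{4}$$

The regularized gap function is $\varphi(u)-\langle q,u\rangle-e_\gamma(u)$. For $0<\alpha<\beta$, the difference of two such functions is the *D-gap function*

$$\psi(u)=e_\beta(u)-e_\alpha(u),$$

which this formula defines on all of $E$. We write $\theta=1/\alpha-1/\beta$ and usually suppress the dependence on $q$.

**Proposition 2.1.** *We have $\psi\ge0$, and the function $R=(2\psi/\theta)^{1/2}$ satisfies*

$$\|w_\alpha\|\le R(u)\le\|w_\beta\|\le r_q(u).\tag{5}$$

*Moreover, $R(u)=0$ if and only if $u\in S(q)$.*

*Proof.* Let $F=h(u,\cdot)+\varphi-\langle q,\cdot\rangle$, so that $w_\gamma\in\partial F(v_\gamma)$. The subgradient inequality gives

$$e_{\gamma'}(u)\ge F(v_\gamma)+\langle w_\gamma,u-v_\gamma\rangle-\frac{\|w_\gamma\|^2}{2\gamma'}=e_\gamma(u)+\frac12\Big(\frac1\gamma-\frac1{\gamma'}\Big)\|w_\gamma\|^2.$$

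Taking $(\gamma,\gamma')=(\alpha,\beta)$ and $(\beta,\alpha)$ proves $\psi\ge0$ and the first two inequalities.

If $p\in T(u)-q=\partial F(u)$, then $\langle p-w_\beta,u-v_\beta\rangle\ge0$. Hence $\|w_\beta\|\le\|p\|$, which proves the third inequality. In particular, $R$ vanishes on $S(q)$. Conversely, $R(u)=0$ gives $w_\alpha=0$ and $v_\alpha=u$, so $q\in T(u)$ by (4). $\square$

## 3. Continuity and differentiability

**Lemma 3.1.** *The point $v_\gamma$ depends continuously on $(u,q)$.*

*Proof.* Let $v,v'$ correspond to $(u,q),(u',q')$. Put $a=u-v$, $a'=u'-v'$ and

$$\eta=\|\nabla_vh(u',v)-\nabla_vh(u,v)\|+\|q'-q\|.$$

By (4) and the monotonicity of $\partial\varphi$ and $\nabla_vh(u',\cdot)$, we have $\gamma\langle Ja'-Ja,v'-v\rangle\ge-\eta\|v'-v\|$. Therefore

$$\langle Ja'-Ja,a'-a\rangle\le(\|a\|+\|a'\|)\|u'-u\|+\frac\eta\gamma\big(\|a\|+\|a'\|+\|u'-u\|\big).\tag{6}$$

The left side is the sum of the three nonnegative terms

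$$(\|a'\|-\|a\|)^2,\qquad\|a\|\|a'\|-\langle Ja,a'\rangle,\qquad\|a\|\|a'\|-\langle Ja',a\rangle.$$

As $(u',q')\to(u,q)$, it follows that $a'$ stays bounded and all three terms tend to zero. Thus $\|a'\|\to\|a\|$ and $\|a+a'\|\to2\|a\|$. Local uniform convexity yields $a'\to a$. $\square$

For $u\in E$ define

$$G_u(v)=\nabla_uh(u,v)+\nabla_vh(u,v).$$

We call $G_u+\partial\varphi$ the *adjoint operator* at $u$. For an affine problem, $G_u(v)=M^*(v-u)$.

**Theorem 3.1.** *The function $\psi$ is Fréchet differentiable, both $\psi$ and $\nabla\psi$ are continuous in $(u,q)$, and*

$$\nabla\psi(u)=\nabla_uh(u,v_\beta)-\nabla_uh(u,v_\alpha)+w_\beta-w_\alpha=[G_u(v_\beta)+g_\beta]-[G_u(v_\alpha)+g_\alpha].\tag{7}$$

*Proof.* Denote the expression minimized in (3) by $\Phi(u,v)$. The increment $e_\gamma(u')-e_\gamma(u)$ lies between the values of $\Phi(u',v)-\Phi(u,v)$ at $v=v_\gamma(u')$ and at $v=v_\gamma(u)$. The derivative $\nabla_u\Phi(u,v)=\nabla_uh(u,v)+\gamma J(u-v)$ is jointly continuous. Lemma 3.1 and the mean value theorem therefore give

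$$\nabla e_\gamma(u)=\nabla_uh(u,v_\gamma)+w_\gamma.$$

The same comparison shows that $e_\gamma$ is continuous in $(u,q)$. Now subtract and use (4). $\square$

The first formula in (7) is that of [9], with the duality map inserted. The second is the basis of what follows.

## 4. Stationarity properties and existence

Our main assumption is an a priori estimate for the adjoint operators.

**(B)** *There is $\kappa>0$ such that, for all $u$ and all $g\in\partial\varphi(v)$, $g'\in\partial\varphi(v')$,*

$$\|v-v'\|\le\kappa\,\|G_u(v)+g-G_u(v')-g'\|.$$

For affine problems this is (2). Here are three cases in which it holds.

- The maps $\nabla_uh(u,\cdot)$ are strongly monotone with modulus $1/\kappa$, as assumed in [9]. Indeed, $\nabla_vh(u,\cdot)$ and $\partial\varphi$ are monotone.
- The problem is affine, $\varphi=0$, and $M$ is onto. This occurs in non-Hilbert spaces, for example when $M$ interchanges the factors of $\ell_p\times\ell_{p'}$.
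- The problem is affine, $\varphi$ is the indicator of the nonnegative cone of $L_2$, and $\|z\|\le\kappa\|M^*(az)+(1-a)z\|$ for all $z$ and all measurable $0\le a\le1$. To see this, take $z=v-v'+g-g'$ and use $(v-v')(g-g')\ge0$.

Put

$$\kappa_\alpha=\kappa+\frac{1+\kappa L}{\alpha}.$$

**Theorem 4.1.** *Let (B) hold. Then, for all $u$ and $q$,*

$$\|\nabla\psi(u)\|\ge\theta R(u)/\kappa_\alpha.\tag{8}$$

*In particular, every stationary point of $\psi$ solves (1).*

*Proof.* Since $\|w_\gamma\|=\gamma\|u-v_\gamma\|$,

$$\theta\|w_\beta\|\le\|u-v_\alpha\|-\|u-v_\beta\|+\frac{\|w_\beta-w_\alpha\|}\alpha\le\|v_\beta-v_\alpha\|+\frac{\|w_\beta-w_\alpha\|}\alpha.$$

By (7) and (A2), $\|w_\beta-w_\alpha\|\le\|\nabla\psi(u)\|+L\|v_\beta-v_\alpha\|$. Together with (5), this gives

$$\theta R(u)\le(1+L/\alpha)\|v_\beta-v_\alpha\|+\|\nabla\psi(u)\|/\alpha.\tag{9}$$

Finally, (7) and (B) give $\|v_\beta-v_\alpha\|\le\kappa\|\nabla\psi(u)\|$. $\square$

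Inequality (8) is a gradient inequality in the sense of Polyak [18]. For affine problems in a Hilbert space, no assumption weaker than (B) yields it.

**Theorem 4.2.** *Let $E$ be a Hilbert space and the problem affine. Fix $0<\alpha<\beta$.*

*(i) All stationary points of $\psi$ are solutions, for every $q$, if and only if $M^*+\partial\varphi$ has disjoint values at distinct points.*

*(ii) If $\|\nabla\psi(u)\|\ge\theta R(u)/\kappa$ for all $u$ and $q$, then (B) holds with this $\kappa$.*

*Proof.* Given $g\in\partial\varphi(v)$ and $g'\in\partial\varphi(v')$, define $u$ and $q$ by

$$\beta(u-v')-\alpha(u-v)=g'-g,\qquad q=Mu+g-\alpha(u-v).$$

Then (4) shows that $v_\alpha=v$ and $v_\beta=v'$, and $\nabla\psi(u)=M^*(v'-v)+g'-g$.

At a solution we have $v_\alpha=v_\beta=u$. This proves necessity in (i). Sufficiency follows from (7) and (9).

For (ii), note that $g'-g=\beta\theta w_\alpha-\beta(v'-v)$. Since $\langle g'-g,v'-v\rangle\ge0$, we obtain

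$$\|v'-v\|\le\theta\|w_\alpha\|\le\theta R(u)\le\kappa\|\nabla\psi(u)\|.\qquad\square$$

We now turn to existence. Condition (N) is not required in the next theorem.

**Theorem 4.3.** *Let $E$ be any reflexive space, and let (A1), (A2) and (B) hold.*

*(i) Problem (1) is solvable for every $q\in E^*$, and*

$$\operatorname{dist}(u,S(q))\le\kappa\,r_q(u)\quad\forall u\in E.\tag{10}$$

*In particular, $S$ is $\kappa$-Lipschitz in the Hausdorff distance.*

*(ii) There is a continuous map $\Pi:E\times E^*\to E$ such that $\Pi(\cdot,q)$ retracts $E$ onto $S(q)$. Thus every $S(q)$ is contractible, and $S$ has a continuous selection.*

*Proof.* Suppose first that (N) holds, and fix $\lambda>\kappa_\alpha$. Write $R_q$ to display the parameter. On the open set $O=\{(u,q):R_q(u)>0\}$, the gradient $\nabla R_q=\nabla\psi/(\theta R_q)$ is continuous and has norm greater than $1/\lambda$.

We use a pseudo-gradient field [16]. Near each point of $O$, some fixed unit vector $d$ satisfies $\langle\nabla R_q,d\rangle>1/\lambda$. A locally Lipschitz partition of unity gives a locally Lipschitz map $V:O\to E$ with

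$$\|V\|\le1,\qquad\langle\nabla R_q,V\rangle\ge1/\lambda.$$

For $(u,q)\in O$, let $x(t)$, $0\le t<t^*$, be the maximal solution of $x'=-V(x,q)$, $x(0)=u$. Then $R_q(x(t))\le R_q(u)-t/\lambda$, so $t^*\le\lambda R_q(u)$. The curve is $1$-Lipschitz and hence has a limit $\Pi(u,q)$ at $t^*$. By maximality, $R_q$ vanishes at this limit. Put $\Pi(u,q)=u$ outside $O$. In both cases,

$$\Pi(u,q)\in S(q),\qquad\|\Pi(u,q)-u\|\le\lambda R_q(u).\tag{11}$$

This estimate proves continuity of $\Pi$ at points outside $O$. At a point of $O$, choose $t<t^*$ with $R_q(x(t))$ small. The point $x(t)$ depends continuously on $(u,q)$ nearby, and $\Pi(u,q)=\Pi(x(t),q)$. Applying (11) at $x(t)$ proves continuity there as well.

By (5) and (11), $\operatorname{dist}(u,S(q))\le\lambda r_q(u)$. Letting $\lambda\downarrow\kappa_\alpha$ and then $\alpha\to\infty$ gives (10). If $u\in S(q')$, then $r_q(u)\le\|q-q'\|$, which gives the Hausdorff estimate.

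For a general norm, apply this argument to norms satisfying (N) whose equivalence constants tend to one. $\square$

## 5. Solution method

**Algorithm.**

*Step 0:* Choose $u^0\in E$ and $0<\alpha<\beta$. Set $k=0$.

*Step 1:* Compute $R_k=R(u^k)$. If $R_k=0$, stop.

*Step 2:* Choose $d^k$ with $\|d^k\|=R_k$ and $\langle\nabla\psi(u^k),d^k\rangle=-R_k\|\nabla\psi(u^k)\|$.

*Step 3:* Let $\lambda_k$ be the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ for which

$$\psi(u^k+\lambda d^k)\le\psi(u^k)+\tfrac12\lambda\langle\nabla\psi(u^k),d^k\rangle.$$

*Step 4:* Set $u^{k+1}=u^k+\lambda_kd^k$, increase $k$ by one, and return to Step 1.

**Theorem 5.1.** *Let (N) and (B) hold.*

*(i) The algorithm stops at a solution or converges strongly to a solution $u^*$, and $\|u^k-u^*\|\le2\kappa_\alpha R_k$.*

*(ii) If the problem is affine and $E$ is uniformly convex and uniformly smooth, then $R_{k+1}\le(1-c)R_k$. Here $c>0$ depends only on $\kappa,L,\alpha,\beta$ and the two moduli of $E$.*

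*Proof.* (i) By (8) and the mean value theorem, the test in Step 3 is passed whenever

$$\|\nabla\psi(u')-\nabla\psi(u^k)\|\le\frac{\theta R_k}{2\kappa_\alpha}\quad\text{for all }u'\text{ with }\|u'-u^k\|\le\lambda R_k.\tag{12}$$

Hence the algorithm is well defined. The test and (8) give

$$\frac{\theta R_k}{2\kappa_\alpha}\|u^{k+1}-u^k\|\le\psi(u^k)-\psi(u^{k+1})\le\theta R_k(R_k-R_{k+1}),$$

so that

$$\lambda_kR_k=\|u^{k+1}-u^k\|\le2\kappa_\alpha(R_k-R_{k+1}).\tag{13}$$

The iterates therefore converge to some $u^*$, with the stated estimate. If $R(u^*)>0$, continuity of $\nabla\psi$ at $u^*$ makes (12) valid for a fixed $\lambda>0$ and all large $k$. Then $\lambda_kR_k$ stays away from zero, contradicting (13).

(ii) Testing (3) for $\alpha$ with $v_\beta$ gives $(\beta-\alpha)\|u-v_\beta\|^2\le2\psi(u)$. With (5), this shows that $\|u-v_\gamma\|\le R(u)/\alpha$ for $\gamma=\alpha,\beta$.

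Apply (6) with $u=u^k$, $\|u'-u\|\le\lambda R_k$, $\lambda\le1$ and $\eta\le L\lambda R_k$. We obtain

$$\|a\|+\|a'\|\le CR_k,\qquad\langle Ja'-Ja,a'-a\rangle\le C\lambda R_k^2,$$

where $C$ depends only on $L,\alpha,\beta$. By homogeneity and uniform convexity, $\|a'-a\|/R_k\to0$ uniformly as $\lambda\to0$. By uniform smoothness, the same holds for $\|Ja'-Ja\|/R_k$.

Since $\nabla\psi=M^*(v_\beta-v_\alpha)+w_\beta-w_\alpha$, condition (12) holds for all $\lambda$ below a fixed positive threshold. Now use (13). $\square$

In a Hilbert space the rate is explicit, and no line search is needed.

**Theorem 5.2.** *Let $E$ be a Hilbert space, the problem affine, and (B) valid. Take $\alpha=L$, $\beta=2L$ and*

$$u^{k+1}=u^k-\frac1{12L}\nabla\psi(u^k).$$

*If $0<\varepsilon<1$ and $k\ge48(2\kappa L+1)^2\ln(2/\varepsilon)$, then $r_q(v_\alpha(u^k))\le\varepsilon\,r_q(u^0)$.*

*Proof.* We have $v_\gamma(u)=\operatorname{prox}_{\varphi/\gamma}(u-(Mu-q)/\gamma)$. Thus $v_\alpha$ and $v_\beta$ are Lipschitz with constants $2$ and $3/2$. By (7), $\nabla\psi$ is Lipschitz with constant $3.5L+5L+3L<12L$.

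Each step therefore decreases $\psi$ by at least $\|\nabla\psi\|^2/(24L)$. Inequality (8) reads $\|\nabla\psi\|^2\ge L\psi/(2\kappa L+1)^2$. Hence

$$R(u^k)\le\exp\Big(-\frac{k}{48(2\kappa L+1)^2}\Big)\,r_q(u^0).$$

Finally, $r_q(v_\alpha)\le\|w_\alpha+M(v_\alpha-u)\|\le2R(u)$ by (4) and (5). $\square$

Each step uses two proximal mappings and one product with each of $M$ and $M^*$.

## 6. Optimality of the method

A *deterministic proximal method* knows $M$, $q$ and $\kappa$ and may perform arbitrary computations. It learns about $\varphi$ only through calls to an oracle. At each call it chooses any $z\in E$ and $\gamma>0$ and receives

$$v=\operatorname{prox}_{\varphi/\gamma}(z),\qquad\varphi(v),\qquad\varphi(z),\qquad\nabla\varphi(z).$$

The gradient exists in all our examples. At the end, the method outputs an arbitrary point $\hat u$.

**Theorem 6.1.** *There are absolute constants $c,\kappa_0>0$, a separable Hilbert space $E$, an operator $M$ with $\|M\|\le2$, and a unit vector $q$ with the following property.*

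*Let $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/3$. For every deterministic proximal method making at most $c\kappa^2\ln(1/\varepsilon)$ calls, there is a convex function $\varphi$ with $2$-Lipschitz gradient such that (2) holds, $r_q(0)=1$, and $r_q(\hat u)>\varepsilon$.*

Multiplying the data by $L/2$ shows that this matches Theorem 5.2 up to an absolute factor, for all sufficiently large $\kappa L$.

We start from a bidiagonal linear system with about $\ln(1/\varepsilon)$ equations. In each equation, we conceal the direction of the unknown behind a chain of about $\kappa^2$ nonlinear links. The chain must be present at every scale, because (2) is a global condition. The function $s$ below adapts the chain of Carmon, Duchi, Hinder and Sidford [3], and the final step is the resisting-oracle argument of [14].

### 6.1. A chain at one scale

Fix a smooth odd function $\sigma$ that is concave on $[0,\infty)$, equals $t$ on $[-1,1]$, and is constant on $[2,\infty)$. Put

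$$\chi(t)=\begin{cases}1-\sigma'(t),&t\ge0,\\0,&t\le0,\end{cases}\qquad\omega(t)=4+2\sigma(t/2).$$

Both functions are smooth, bounded, nonnegative and nondecreasing. Also, $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$, and $\omega'=1$ on $[-2,2]$.

For $n\ge2$ and $x\in\mathbb R^n$, with the convention $x_0=2$, define

$$s(x)=x_n-\sigma(x_n)+\sum_{i=1}^n\big[\chi(x_{i-1})\omega(x_i)-\chi(-x_{i-1})\omega(-x_i)\big].$$

**Lemma 6.1.** *There is an absolute constant $C_0\ge1$ such that:*

*(a) $0\le\partial_is\le C_0$ for all $i$, and $\max_i\partial_is(x)\ge1$ for all $x$;*

*(b) $|s(x)-x_n|\le C_0n$ and $\|\nabla^2s\|\le C_0$;*

*(c) if $1\le i<n$, $|x_i|\le1$ and $x_l=0$ for $l>i$, then $\partial_ls(x)=0$ for $l>i$.*

*Proof.* Every term of $s$ is nondecreasing in each variable. Each partial derivative involves at most five bounded terms, and the Hessian is tridiagonal with bounded entries. This gives the upper bounds and nonnegativity.

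If $i\ge1$ is the first index with $|x_i|<2$, then $|x_{i-1}|\ge2$ and $\partial_is\ge1$. If there is no such index, then $\partial_ns\ge1-\sigma'(x_n)=1$.

Part (c) holds because $\chi$, $\chi'$ and $1-\sigma'$ vanish on $[-1,1]$. $\square$

### 6.2. A chain at all scales

Let $b(t)=2\sigma(t/2)-\sigma(t)$ and $b_j(t)=2^jb(t/2^j)$ for $j\in\mathbb Z$. The functions $b_j$ are odd and nondecreasing, and $b_j'(t)$ vanishes unless $2^j<|t|<2^{j+2}$. Telescoping gives $\sum_jb_j(t)=t$.

Fix an integer $K$ with $2^{-K}C_0\le1/24$, and set

$$a_j=b_j-2^{-K}b_{j+K},\qquad\nu=1-2^{-K}.$$

Then $a_j(t)=2^ja_0(t/2^j)$ and $\sum_ja_j(t)=\nu t$. Moreover, $a_j$ is supported where

$$2^{-K-2}|t|\le2^j\le|t|.\tag{14}$$

For each $t\ne0$, at most $K+3$ indices satisfy (14). Define, on $\mathbb R^n\times\mathbb R$,

$$\Lambda(x,t)=\frac1n\sum_{j\in\mathbb Z}2^ja_j(t)\,s\big(\sqrt n\,x/2^j\big).$$

**Lemma 6.2.** *The function $\Lambda$ is continuously differentiable, and there is an absolute constant $C_1$ such that:*

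*(a) $\nabla\Lambda$ is $C_1$-Lipschitz, and*

$$|\partial_t\Lambda-\nu x_n/\sqrt n|\le C_1|t|,\qquad|\partial_{x_i}\Lambda|\le C_1|t|/\sqrt n;$$

*(b) $\|\nabla_x\Lambda(x,t)-\nabla_x\Lambda(x,t')\|\ge|t-t'|/(24\sqrt n)$;*

*(c) if $1\le i<n$, $|x_i|\le2^{-K-2}|t|/\sqrt n$ and $x_l=0$ for $l>i$, then $\partial_{x_l}\Lambda(x,t)=0$ for $l>i$.*

*Proof.* (a) Write $\Lambda=\nu tx_n/\sqrt n+\tilde\Lambda$, where

$$\tilde\Lambda(x,t)=\sum_j4^j\Lambda_0(x/2^j,t/2^j),\qquad\Lambda_0(x,t)=\frac{a_0(t)}n\big[s(\sqrt n\,x)-\sqrt n\,x_n\big].$$

By Lemma 6.1, $\Lambda_0$ and its first two derivatives are bounded in norm by absolute constants. By (14), for $t\ne0$ we have

$$|\tilde\Lambda|\le Ct^2,\qquad\|\nabla\tilde\Lambda\|\le C|t|,\qquad\|\nabla^2\tilde\Lambda\|\le C.$$

Hence $\tilde\Lambda$ is differentiable with zero gradient on $\{t=0\}$, and its gradient is globally Lipschitz. The last bound in (a) follows from

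$$\partial_{x_i}\Lambda(x,t)=\frac1{\sqrt n}\sum_ja_j(t)\,\partial_is\big(\sqrt n\,x/2^j\big).\tag{15}$$

(b) Since $\Lambda$ is odd in $t$, we may assume $t>t'$ and $t\ge|t'|$. The interval $[\max\{t',t/2\},t]$ has length at least $(t-t')/4$. At most three of the $b_j$ are nonconstant on it. Hence, for some $j$,

$$b_j(t)-b_j(t')\ge(t-t')/12.$$

Choose $i$ with $\partial_is(\sqrt n\,x/2^j)\ge1$. All increments of the functions $b_l$ are nonnegative, and they sum to $t-t'$. Thus (15) and Lemma 6.1(a) give

$$\sqrt n\,\big[\partial_{x_i}\Lambda(x,t)-\partial_{x_i}\Lambda(x,t')\big]\ge\Big(\frac1{12}-2^{-K}C_0\Big)(t-t')\ge\frac{t-t'}{24}.$$

(c) For every index $j$ satisfying (14), we have $|\sqrt n\,x_i/2^j|\le1$. Apply Lemma 6.1(c) in (15). $\square$

### 6.3. Linking the chains

Fix $\delta>0$ with $\delta(C_1+1)\le2^{-K-2}$, and put $\mu=\delta/(48\sqrt n)$. For an integer $m\ge1$, consider the $m(n+1)$ variables

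$$t_1,\ x^1_1,\dots,x^1_n,\ t_2,\ x^2_1,\dots,x^2_n,\ \dots,\ t_m,\ x^m_1,\dots,x^m_n$$

in this order, and define

$$\Gamma(x,t)=\delta\sum_{j=1}^m\Lambda(x^j,t_j)-\mu\sum_{j=1}^{m-1}t_{j+1}x^j_n.$$

Then $\nabla\Gamma$ is $1$-Lipschitz and $\nabla\Gamma(0)=0$. By Lemma 6.2(b) and the triangle inequality,

$$\|\nabla_x\Gamma(x,t)-\nabla_x\Gamma(x,t')\|\ge(2\mu-\mu)\|t-t'\|=\mu\|t-t'\|.\tag{16}$$

Let $Z_l$ be the subspace of vectors supported on the first $l$ variables.

**Lemma 6.3.** *Let $z\in Z_l$ and $0<\tau<1$. Then both $\nabla\Gamma(z)$ and the minimizer of $\tau\Gamma(v)+\frac12\|v-z\|^2$ belong to $Z_{l+3}$.*

*Proof.* We may assume $l+3<m(n+1)$. One of the positions $l+1,l+2,l+3$, say $l'$, holds a variable $x^j_i$ with $i<n$.

Suppose that $v\in Z_{l'}$ and that its coordinates satisfy

$$|x^j_i|\le2^{-K-2}|t_j|/\sqrt n.\tag{17}$$

Then $\nabla\Gamma(v)\in Z_{l'}$. For the $j$th chain this is Lemma 6.2(c). The later chains have zero arguments, and the later coupling terms contribute nothing because $x^j_n$ and all subsequent variables vanish. This applies in particular to $v=z$.

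The objective in the lemma is strongly convex. Let $v$ minimize it over $Z_{l'}$. Stationarity in the coordinate $l'$ gives $x^j_i=-\tau\delta\,\partial_{x_i}\Lambda(x^j,t_j)$. Lemma 6.2(a) and the choice of $\delta$ imply (17). So the remaining partial derivatives of the objective vanish too, and $v$ is the global minimizer. $\square$

### 6.4. Proof of Theorem 6.1

*The problems.* Let $Y=\ell_2$ and $X=\ell_2\times\ell_2$, and fix a linear isometry $Q$ of $Y$ onto $X$. Take $E=X\times Y\times X$, with elements $u=(\xi,y,p)$, where $\xi=(\xi',\xi'')$. Fix a unit vector $f_1\in Y$ and put

$$M(\xi,y,p)=(p,0,Qy)-(\xi,y,p),\qquad q=(0,f_1,0).$$

Let $\{f_j\}_{j\le m}$ and $\{e^j_i\}_{j\le m,\,i\le n}$ be orthonormal systems in $\ell_2$, to be chosen below. Let $P$ be the orthogonal projection onto the complement of the span of the $f_j$. Define

$$x^j_i=\langle e^j_i,\xi'\rangle,\qquad t_j=\langle f_j,y\rangle,$$

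$$W(\xi,y)=\Gamma(x,t)+\mu\langle\xi'',Py\rangle,\qquad\varphi(u)=W(\xi,y)+\tfrac12\|u\|^2.$$

The two terms of $W$ depend on orthogonal groups of variables, so $\nabla W$ is $1$-Lipschitz. Hence $\varphi$ is convex with $2$-Lipschitz gradient. Also $\nabla\varphi(0)=0$, so $r_q(0)=1$. Direct computation gives

$$Mu+\nabla\varphi(u)=(\nabla_\xi W+p,\ \nabla_yW,\ Qy),$$

$$M^*u+\nabla\varphi(u)=(\nabla_\xi W,\ \nabla_yW+Q^*p,\ \xi).$$

*The adjoint estimate.* By (16) and the definition of $W$,

$$\|\nabla_\xi W(\xi,y)-\nabla_\xi W(\xi,y')\|\ge\mu\|y-y'\|.$$

Suppose that two values of $M^*+\nabla\varphi$ are at distance $d$, and let $\Delta$ denote the differences of the arguments. The third, first and second components give, in turn,

$$\|\Delta\xi\|\le d,\qquad\|\Delta y\|\le2d/\mu,\qquad\|\Delta p\|\le2d+2d/\mu.$$

Thus (2) holds with constant $7/\mu=336\sqrt n/\delta$. Take $n=\lfloor(\delta\kappa/336)^2\rfloor$, with $\kappa_0$ large enough that $n\ge2$.

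*The residual.* Suppose that $x^m_n=0$ at a point $u$, and let $r=r_q(u)$. The third component of the residual gives $\|y\|\le r$. Put $X_j=\delta x^j_n/\sqrt n$. Pairing the second component with $f_j$ and using Lemma 6.2(a), we get

$$|\nu X_1-1|\le2r,\qquad|\nu X_j-X_{j-1}/48|\le2r\quad(2\le j\le m).$$

Since $X_m=0$, backward substitution yields

$$1\le2r(1+48+\dots+48^{m-1})<3r\cdot48^{m-1}.$$

Let $m$ be the largest integer with $3\cdot48^{m-1}\varepsilon\le1$. Then $m\ge\frac15\ln(1/\varepsilon)$, and

$$x^m_n=0\quad\Longrightarrow\quad r_q(u)>\varepsilon.\tag{18}$$

*The choice of directions.* Order the vectors $f_j,e^j_i$ in the same way as the variables $t_j,x^j_i$. Initially only $f_1$ is fixed. After each query, fix the next three vectors. Choose each as a unit vector orthogonal to all vectors already fixed and to the components $\xi',\xi'',y$ of all queries made so far.

We claim that the answer to the $k$th query $z$ depends only on the first $3k+1$ vectors. The coordinates $(x,t)$ of $z$ lie in $Z_{3k-2}$, whatever the later choices. The point $\operatorname{prox}_{\varphi/\gamma}(z)$ minimizes

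$$\tau W(v)+\tfrac12\|v-(1-\tau)z\|^2,\qquad\tau=\frac1{1+\gamma}.$$

This problem separates into the coordinates $(x,t)$ and their orthogonal complement.

- In the coordinates $(x,t)$, Lemma 6.3 places the minimizer in $Z_{3k+1}$.
- On the complement, the problem is quadratic. Its solution is a fixed linear combination of the corresponding components of $z$ and the vectors $P\xi''$, $Py$ formed from $z$. These involve only directions already fixed.

The same reasoning applies to the gradient and to the two function values. This proves the claim. All answers are therefore consistent with every admissible completion of the two systems.

Suppose that the method makes $N\le mn/4$ calls. Then $3N+1<m(n+1)$, so the last vector $e^m_n$ has not been fixed. Complete the systems by the same rule, treating $\hat u$ as one more query. Then $x^m_n=0$ at $\hat u$, and (18) gives $r_q(\hat u)>\varepsilon$.

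Since $mn/4\ge c\kappa^2\ln(1/\varepsilon)$ for an absolute $c>0$, the theorem follows. $\square$

## 7. Applications

We give three consequences of Theorem 4.3. The first is a version of the two-sided inf-sup criterion for variational inequalities.

**Proposition 7.1.** *Let $E$ be reflexive. Suppose that (2) holds, and that it also holds with $M$ in place of $M^*$, possibly with another constant. Then $M+\partial\varphi$ and $M^*+\partial\varphi$ have single-valued Lipschitz inverses on all of $E^*$, with the same least Lipschitz constant.*

*Proof.* Each estimate gives uniqueness for its own operator. By Theorem 4.3, it also gives existence and the Lipschitz bound (10) for the other operator. $\square$

Nirenberg [15] asked whether a continuous expansive map of a Hilbert space must be onto if its range has an interior point. Ives and Preiss [6] showed that it need not be. For weakly convex potentials the answer is positive, without continuity or any assumption on the range.

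**Proposition 7.2.** *Let $E$ be a Hilbert space. Let $F$ be proper and lower semicontinuous, with $F+\frac L2\|\cdot\|^2$ convex. Suppose that*

$$\|v-v'\|\le\kappa\|g-g'\|\quad\text{for }g\in\partial F(v),\ g'\in\partial F(v'),$$

*where $\partial F$ is the Fréchet subdifferential. Then $\partial F$ is onto.*

*Proof.* Apply Theorem 4.3 with $\varphi=F+\frac L2\|\cdot\|^2$ and $M=M^*=-LI$. $\square$

Controlled problems are a natural source of examples with many solutions. In linear theory, observability of the adjoint system implies controllability [11]. This principle remains valid with an arbitrary convex term, provided that the term is kept in the adjoint system.

**Theorem 7.1.** *Let $E$ be reflexive, $C$ a Hilbert space, and $M:E\to E^*$, $B:C\to E^*$ bounded linear operators. Suppose that*

$$\|v-v'\|^2\le\kappa^2\big(\|M^*(v-v')+g-g'\|^2+\|B^*(v-v')\|^2\big)$$

*whenever $g\in\partial\varphi(v)$ and $g'\in\partial\varphi(v')$. Then, for every $q\in E^*$, there are $u\in E$ and $c\in C$ with*

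$$q\in Mu+\partial\varphi(u)+Bc.$$

*If $u^0\in E$ and $\rho>\kappa\operatorname{dist}(q,Mu^0+\partial\varphi(u^0))$, they can be chosen so that $\|u-u^0\|^2+\|c\|^2\le\rho^2$.*

*Proof.* On $E\oplus_2\ell_2(C)$, regard $\varphi$ as a function of the first component and put

$$\tilde M(u,c_1,c_2,\dots)=(Mu+Bc_1,\ c_2/\kappa,\ c_3/\kappa,\dots).$$

Then

$$\tilde M^*(v,d_1,d_2,\dots)=(M^*v,\ B^*v,\ d_1/\kappa,\ d_2/\kappa,\dots),$$

so the hypothesis gives (2) for $\tilde M$. Apply Theorem 4.3 with right-hand side $(q,0)$ at the point $(u^0,0)$, and take $c=c_1$. $\square$
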